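\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qed{\hfill{$\Diamond$}\par\medskip}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\R{{\cal R}}
\def\proof{\noindent{\bf Proof:} }
\def\eqdef{\triangleq}
\def\eps{\epsilon}

\begin{document}

\title{\Large Asymptotic Optimality of Nearly Static Caching for\\ Strongly Mixing Requests with Limited Burstiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent requests, and asymptotically for finite-state semi-Markov modulated ones, the best online caching rule stores the most popular documents. This can fail badly when requests for the same document come in clusters. We determine what replaces this rule for documents of unit size and every stationary, strongly mixing request process that satisfies one of two conditions limiting its burstiness. No mixing rate and no form of the popularity distribution are assumed.

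A static set of $x$ documents, ranked by their probability of appearing in a suitable time window, together with $o(x)$ extra slots that contain an LRU buffer, does asymptotically as well as the best online policy with $x$ slots. No extra slots are needed if doubling the cache reduces the optimal fault probability by at most a bounded factor. We also give a randomized policy that knows nothing about the process, takes constant amortized time per request, and is asymptotically within a factor $1+6\eps$ of the optimum for $x$ slots when it has $x+2\lceil\eps x\rceil$ slots. For regularly varying popularity tails, we characterize when static frequency caching is asymptotically optimal. Under the first burstiness condition and Heaps' law, we show that LRU is asymptotically within a factor $e^\gamma\approx1.78$ of the online optimum.

\vspace{12pt}\noindent{\bf Keywords:} Web caching, cache fault probability, average-case analysis, strong mixing, temporal locality, least-recently-used caching, Heaps' law
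\end{abstract}

\section{Introduction}
\label{sec:intro}

A cache holds $x$ documents out of a large collection, and its replacement policy tries to keep the long-run fraction of faults small. When requests are independent and identically distributed, the answer is classical: store the $x$ most popular documents \cite{ADU71}. Real request streams are correlated. The basic question is then what an optimal policy looks like, and whether a simple algorithm can match it without knowing the request process.

Our starting point is the work of Jelenkovi\'c and Radovanovi\'c \cite{JR09}. They proved that the classical rule, called \emph{static frequency caching}, remains optimal as $x\to\infty$ when the popularities are modulated by a finite-state semi-Markov process. Together with \cite{J99,JR04}, this places the Least-Recently-Used (LRU) rule within a factor $e^\gamma\approx1.78$ of the optimum for Zipf popularities. They also noted that the frequency rule is costly to implement and does not adapt. Their model allows long-range dependence, but a request for a rare document does not make that document likely to be requested again soon. This restriction matters. If each independent draw from a Zipf law is repeated a geometric number of times with mean $m$, then reserving one slot for the latest document beats the static rule by a factor of about $m$.

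For more general correlations, the known results are of different kinds. For a known Markov chain, an exactly optimal policy can be computed in time exponential in $x$ \cite{KPR00}. The dominating distribution algorithm \cite{LPR99} runs in polynomial time and is within a factor $2$ of the optimum \cite{PV25}; this factor is tight for that family of algorithms \cite{V26}. An explicit optimal policy is known for the LRU stack model \cite{BV13}. When the cache content can be changed free of charge, it is optimal to store the documents with the largest stochastic intensities \cite{PNNT22,CFP24}, which gives a lower bound on the fault probability of an ordinary cache. The performance of LRU has been computed for dependent Zipf models \cite{JR04,SM06} and for mutually independent request streams \cite{JNT18}. The recent comparison of LRU with the offline optimum in \cite{KLNP26} concerns independent requests.

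In this paper we solve the large cache problem for all stationary, strongly mixing request processes that satisfy one of two burstiness conditions, (B1) or (B2) of Section~\ref{sec:model}. This class contains the model of \cite{JR09}, all $\phi$-mixing processes, and all functions of Markov chains with a spectral gap.

The main results are in Section~\ref{sec:main}. Theorem~\ref{thm:main} shows that a static set of $x$ documents and $o(x)$ further slots, containing an LRU buffer, match the best online policy with $x$ slots. The static documents are ranked by the probability of being requested \emph{at least once} in a window of a specified length. Under a doubling condition on the optimal fault probability, such policies are asymptotically optimal at equal capacity. Theorem~\ref{thm:alg} shows that one simple algorithm comes within a factor $1+6\eps$ of this optimum on the whole class, with a fraction $2\eps$ of extra space. It uses no statistical information, takes constant amortized time, and has a guarantee on every time interval of every request sequence.

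Section~\ref{sec:concl} returns to the two rules compared in \cite{JR09}. For regularly varying popularity tails, Theorem~\ref{thm:static} gives a necessary and sufficient condition for asymptotic optimality of static frequency caching. Under (B1) and Heaps' law, Theorem~\ref{thm:lru} computes the optimal fault probability and shows that the bound $e^\gamma$ for LRU survives even when the frequency rule is far from optimal. Two examples show that neither the mixing nor the burstiness assumption can be dropped. The technical lemmas are proved in Section~\ref{sec:proofs}.

Combining a small recency buffer with a frequency-based store, and discounting closely spaced repetitions, are old engineering ideas \cite{RD90,OOW93,JS94,EFM17}. What is new here is a proof that this design is asymptotically optimal among all online policies. Our lower bound starts, as in \cite{JR09}, by counting the distinct uncached documents in a time window. There, regeneration makes the window independent of the cache. We use instead a covariance inequality in Hilbert space, of the type introduced by Dehling and Philipp \cite{DP82}. It handles all documents at once, which is why no mixing rate is needed.

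\section{Dependence structure of the request process}
\label{sec:model}

Let $\{R_n,-\infty<n<\infty\}$ be a stationary sequence with values in $\{1,2,\dots\}$, where $R_n$ is the document requested at time $n$. Put $q_i\eqdef\Pr[R_0=i]$, assume $q_1\ge q_2\ge\dots$ and $q_i>0$ for all $i$, and let $Q(x)\eqdef\sum_{i>x}q_i$. We write $a\sim b$ if $a/b\to1$, and $a\lesssim b$ or $b\gtrsim a$ if $\limsup a/b\le1$.

The information available at time $n$ is a $\sigma$-field ${\cal F}_n$, increasing in $n$, with respect to which $R_n$ is measurable. In our examples it is generated by the requests, but it may contain side information. Define
\[
\alpha(n)\eqdef\sup\big\{|\Pr[A\cap B]-\Pr[A]\Pr[B]|:\ k\in{\mathbb Z},\ A\in{\cal F}_k,\ B\in\sigma(R_l,\,l>k+n)\big\}.
\]
The process is \emph{strongly mixing} if $\alpha(n)\to0$; it is then ergodic. Adding an independent random seed to all ${\cal F}_n$ does not change $\alpha(n)$, so randomized policies are covered.

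Let $\R(k,l]\eqdef\{R_n:k<n\le l\}$ be the set of documents requested in $(k,l]$, and let
\[
h_i(t)\eqdef\Pr\big[i\in\R(0,t]\big],\qquad W(t)\eqdef\E|\R(0,t]|=\sum_ih_i(t).
\]
Thus $W(t)$ is the mean working set size \cite{DS72}. By ergodicity, $h_i(t)\uparrow1$ and $W(t)\uparrow\infty$. By stationarity,
\[
w_i(r)\eqdef h_i(r+1)-h_i(r)=\Pr[R_0=i,\ R_{-1}\ne i,\dots,R_{-r}\ne i].
\]
This is nonincreasing in $r$, so
\begin{equation}\label{eq:hw}
t\,w_i(t)\le h_i(t)=\sum_{r=0}^{t-1}w_i(r)\le t\,q_i .
\end{equation}
The central quantity of the paper is
\[
G_t(x)\eqdef\min_{|S|\le x}\sum_{i\notin S}h_i(t).
\]
The minimum is attained by the $x$ documents with the largest $h_i(t)$. Hence $G_t(x)$ is nonincreasing and convex in $x$. Also, $G_0(x)=0$, $0\le G_{t+1}(x)-G_t(x)\le1$ and $G_t(x)\ge W(t)-x$. Errors will be measured on the scale
\[
\omega(x)\eqdef\min_{n\ge1}\big\{W(n)+x\,\alpha(n)^{1/4}\big\}.
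\]
This function is nondecreasing, with $\omega(x)\ge1$ and $\omega(2x)\le2\omega(x)$. Strong mixing gives $\omega(x)=o(x)$. Since $W(n)\le n$, polynomial decay of $\alpha(n)$ gives $\omega(x)=O(x^{1-c})$ for some $c>0$, and exponential decay gives $\omega(x)=O(\log x)$.

Strong mixing says little about rare episodes, and these may cause most of the faults of a large cache. For the upper bounds we therefore need \emph{one} of the following conditions.
\begin{itemize}
\item[(B1)] There is $K\ge1$ such that, for all $k$, all $t\ge1$ and every set $A$ of documents,
\[
\Pr\Big[\,|\R(k,k+t]\cap A|\ge K\Big(1+\sum_{i\in A}h_i(t)\Big)\ \Big|\ {\cal F}_k\Big]\le\frac12\quad\text{a.s.}
\]
\item[(B2)] There are $H\ge1$ and $\rho_k\ge0$ with $\rho\eqdef\sum_{k\ge1}\rho_k<\infty$ such that
\[
\Pr[R_k=i\mid R_0=i]\le Hq_i+\rho_k,\qquad i,k\ge1 .
\]
\end{itemize}
The first says that no past makes a flood of distinct documents likely. The second involves only pairs of requests for the same document. Under (B2), the number of requests for $i$ in $(0,t]$ has mean $tq_i$ and second moment at most $tq_i(1+2\rho+Htq_i)$. The Cauchy--Schwarz inequality then gives
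\begin{equation}\label{eq:second}
h_i(t)\ge\frac{tq_i}{1+2\rho+Htq_i}.
\end{equation}
The following examples show the scope of these assumptions.

\smallskip\noindent\emph{(a) Modulated requests.} Let $\{J_n\}$ be a stationary, strongly mixing sequence on any state space. Given $\{J_n\}$, let the requests be independent, with $R_n=i$ having probability $q_i^{(J_n)}\le Hq_i$. Then $\{R_n\}$ is strongly mixing and (B2) holds with $\rho=0$. By (\ref{eq:second}),
\[
\Pr\big[i\in\R(k,k+t]\mid{\cal F}_k\big]\le\min(1,Htq_i)\le2Hh_i(t),
\]
so Markov's inequality gives (B1) with $K=4H$. In \cite{JR09}, $J_n$ is a finite-state semi-Markov process with stationary law $\{\pi_r\}$, sampled at Poisson points, and one can take $H=1/\min_r\pi_r$. That sequence is a concatenation of i.i.d.\ words whose length has finite mean and equals one with positive probability. Every such stationary concatenation is a function of an irreducible, aperiodic, positive recurrent countable Markov chain, and hence is strongly mixing \cite{B05}.

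\smallskip\noindent\emph{(b) Uniform mixing.} Suppose that the process is strongly mixing and that, for some $n$, $\Pr[B\mid{\cal F}_k]\le\Pr[B]+1/4$ for all $k$ and $B\in\sigma(R_l,\,l>k+n)$. Setting aside the first $n$ requests of the window and using Markov's inequality gives (B1) with $K=n+4$. This covers every $\phi$-mixing process, however slowly it mixes.

\smallskip\noindent\emph{(c) Markov chains with a spectral gap.} Let $R_n$ be a function of the state of a stationary Markov chain whose $k$-step operator has norm at most $c\lambda^k$, $\lambda<1$, on centered square integrable functions. Then $\alpha(n)\le c\lambda^n$, and (B2) holds with $H=1$ and $\rho_k=c\lambda^k$.

\smallskip\noindent\emph{(d) Modulation with repetitions.} Let $\{R_n\}$ be as in (a), and let $\{d_n\}$ be bounded i.i.d.\ nonnegative integers, independent of it. Then $\{R_{n-d_n}\}$ is strongly mixing and satisfies (B2). It can have both long-range dependence and clustered requests.

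\smallskip
The first lemma says that the past cannot predict \emph{which} documents will appear in a long window. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and the norms of sequences indexed by documents.

\begin{lemma}\label{lem:cov}
Let $Y$ be the indicator vector of $\R(k,k+t]$ and $h=\E Y$. For every ${\cal F}_k$-measurable vector $X$ with $\E\|X\|_2^4<\infty$ and every $n\ge1$,
\[
|\E\langle X,Y-h\rangle|\le\E\Big[\|X\|_\infty\big(|\R(k,k+n]|+W(n)\big)\Big]
+11\,\alpha(n)^{1/4}\big(\E\|X\|_2^4\big)^{1/4}W(t)^{1/2}.
\]
\end{lemma}

The second lemma is needed only for Theorem~\ref{thm:lru}. We say that \emph{Heaps' law} holds with exponent $\beta\in(0,1)$ if $W$ is regularly varying with index $\beta$.

\begin{lemma}\label{lem:heaps}
Let the process be strongly mixing and satisfy (B1) and Heaps' law with exponent $\beta$. Then, for every integer $m\ge1$,
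\begin{equation}\label{eq:moments}
\sum_i\big(1-(1-h_i(t))^m\big)\sim m^\beta W(t)\quad\text{as }t\to\infty .
\end{equation}
Furthermore, $|\R(0,t]|/W(t)\to1$ in probability.
\end{lemma}
Both lemmas are proved in Section~\ref{sec:proofs}.

\section{Nearly static policies and their optimality}
\label{sec:main}

All documents have unit size. An online policy $\pi$ with $x$ slots is a sequence of ${\cal F}_n$-measurable sets ${\cal C}_n$, $n\ge0$, with $|{\cal C}_n|\le x$ and ${\cal C}_n\subseteq{\cal C}_{n-1}\cup\{R_n\}$. As in \cite{JR09}, replacements are optional and a document enters the cache only when it is requested. The policy may know the law of the process and may use unlimited memory and computation. Define
\[
P(\pi)\eqdef\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\Pr[R_n\notin{\cal C}_{n-1}],
\]
and let $P^*(x)$ be the infimum of $P(\pi)$ over all online policies with $x$ slots. Static frequency caching has fault probability $Q(x)$.

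A \emph{split policy} keeps a fixed set of documents in the cache permanently, and passes all other requests through an LRU buffer that occupies the remaining slots. We say that it \emph{pins} $S$ if its fixed set contains $S$. The next lemma, also proved in Section~\ref{sec:proofs}, shows that such a policy pays about one fault per window for each requested document outside $S$.

\begin{lemma}\label{lem:buffer}
Assume (B1) or (B2). For every $\eps>0$ there is a constant $C$ with the following property. For every finite set $S$ and every $t\ge1$, with $G=\sum_{i\notin S}h_i(t)$, there is a split policy $\pi$ that pins $S$, uses at most $|S|+C(1+G)$ slots, and satisfies
\[
t\,P(\pi)\le G+\eps(1+G).
\]
\end{lemma}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Let the request process be stationary and strongly mixing.
\begin{itemize}
\item[(i)] For all $x,t\ge1$,
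\begin{equation}\label{eq:lower}
t\,P^*(x)\ge G_t(x)-11\,\omega(x)\big(1+G_t(x)/x\big).
\end{equation}
\item[(ii)] Assume (B1) or (B2), and fix $0<\eps\le1/4$. Let $t$ be the least integer with $G_t(x)\ge22\,\omega(x)/\eps$, and let $S$ consist of the $x$ documents with the largest $h_i(t)$. There is a constant $C_\eps$ such that, for all large $x$, some split policy $\pi$ pins $S$, uses at most $x+C_\eps\omega(x)$ slots, and satisfies
\[
P(\pi)\le(1+\eps)\frac{G_t(x)}{t}\le(1+3\eps)P^*(x).
\]
\item[(iii)] Assume (B1) or (B2), and suppose that for some $\Lambda<\infty$
\begin{equation}\label{eq:doubling}
P^*(x)\le\Lambda P^*(2x)\quad\text{for all large }x .
\end{equation}
Then there are split policies $\pi_x$ with $x$ slots, of which $x-o(x)$ are static, such that
\[
P(\pi_x)\sim P^*(x)\quad\text{as }x\to\infty .
\]
\end{itemize}
\end{theorem}

\noindent{\bf Remarks:} (i) Letting $\eps\to0$ slowly in part (ii) gives $P(\pi)\lesssim P^*(x)$ with $x+o(x)$ slots. For a Markov chain with a spectral gap and fixed $\eps$, $O(\log x)$ extra slots suffice.
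(ii) The constant $C_\eps$ depends only on $\eps$ and on the constants in (B1) or (B2). ``Large $x$'' in part (ii) means only that $22\,\omega(x)/\eps+1\le x$. In words, the cache must be much larger than the number of distinct documents requested during one mixing time; compare the critical size of LRU caches in \cite{JRS06}.
(iii) Condition (\ref{eq:doubling}) is a heavy-tail condition. It holds in the setting of Theorem~\ref{thm:lru}. It also holds under (B2) whenever $Q(x)=O(Q(2x))$. Indeed, for $t=\lceil x/Q(x)\rceil$ and $i>2x$ we have $tq_i\le2$. Hence (\ref{eq:second}) gives $G_t(x)\ge tQ(2x)/(1+2\rho+2H)$, and (\ref{eq:lower}) shows that $P^*(x)$ is of order $Q(x)$.
(iv) For light-tailed popularities in its own model, \cite{JR09} proves optimality without extra slots. That statement is not contained in Theorem~\ref{thm:main}.

\medskip
\proof (i) Fix a policy with $x$ slots and a time $k\ge0$. Each document in $\R(k,k+t]\setminus{\cal C}_k$ causes a fault in $(k,k+t]$. Let $X$ be the indicator vector of ${\cal C}_k$, and let $Y$ and $h$ be as in Lemma~\ref{lem:cov}. The expected number of faults in the window is at least
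\[
\E\big|\R(k,k+t]\setminus{\cal C}_k\big|=\E\sum_{i\notin{\cal C}_k}h_i(t)-\E\langle X,Y-h\rangle\ge G_t(x)-\E\langle X,Y-h\rangle .
\]
We have $\|X\|_\infty\le1$, $\|X\|_2^2\le x$ and $W(t)\le x+G_t(x)$. Lemma~\ref{lem:cov} therefore gives, for every $n$,
\[
\E\langle X,Y-h\rangle\le2W(n)+11\,\alpha(n)^{1/4}\big(x+G_t(x)\big).
\]
For the $n$ that attains $\omega(x)$, the right-hand side is at most $11\,\omega(x)(1+G_t(x)/x)$. Summing over consecutive windows proves (\ref{eq:lower}).

(ii) Put $G=G_t(x)$. By the choice of $t$, $22\,\omega(x)/\eps\le G<22\,\omega(x)/\eps+1$, so $1\le G\le x$ for large $x$. Then (\ref{eq:lower}) gives
\[
tP^*(x)\ge G-22\,\omega(x)\ge(1-\eps)G .
\]
Lemma~\ref{lem:buffer}, applied with $\eps/2$, gives a split policy that pins $S$ and has $tP(\pi)\le(1+\eps)G$. It uses at most $x+C(1+G)\le x+C_\eps\omega(x)$ slots. Finally, $(1+\eps)/(1-\eps)\le1+3\eps$.

(iii) Choose positive integers $g=g(x)$ and $a=a(x)$ with $\omega(x)=o(g)$, $g=o(a)$ and $a=o(x)$. Put $y=x-a$, and let $t$ be the least integer with $G_t(y)\ge g$, so that $G_t(y)<g+1$. Apply Lemma~\ref{lem:buffer} to the set that attains $G_t(y)$, letting $\eps\to0$ so slowly that $C(2+g)\le a$. This gives split policies $\pi_x$ with $x$ slots, at least $y$ of them static, and
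\begin{equation}\label{eq:pix}
tP(\pi_x)\lesssim g .
\end{equation}
Let $x'=x'(x)$ be any integers with $x\le x'\le2x$, and put $z=\lceil x/2\rceil$. By convexity of $G_t$,
\begin{equation}\label{eq:convex}
g\le G_t(y)\le G_t(x')+\frac{x'-y}{y-z}\,G_t(z).
\end{equation}
Since $G_t(x')<g+1$ and $\omega(x')=o(g)$, (\ref{eq:lower}) gives $G_t(x')\le tP^*(x')+o(g)$. Since $G_t(z)\ge g$, (\ref{eq:lower}) and (\ref{eq:doubling}) give $G_t(z)\lesssim tP^*(z)\le\Lambda^2tP^*(x')$. Also, $(x'-y)/(y-z)=2(x'-x)/x+o(1)$. Substituting into (\ref{eq:convex}) and using (\ref{eq:pix}), we obtain
\begin{equation}\label{eq:cont}
P^*(x)\le P(\pi_x)\lesssim\Big(1+2\Lambda^2\,\frac{x'-x}{x}\Big)P^*(x').
\end{equation}
The choice $x'=x$ completes the proof. \qed

The policies in Theorem~\ref{thm:main} depend on the law of the process through $S$ and $t$. We now remove this dependence. Fix $0<\eps\le1/4$ and an integer $x\ge3/\eps^4$, and put
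\[
b\eqdef\lceil\eps x\rceil,\qquad L\eqdef\lceil2/\eps^2\rceil .
\]
The \emph{counter policy} ${\cal A}(x,\eps)$ has $x+2b$ slots, initially empty. Each document has a counter $c_i\in\{0,\dots,L\}$, initially zero, and only positive counters are stored. Whenever $c_i$ becomes positive, a threshold $\theta_i$ is drawn independently and uniformly from $\{1,\dots,L\}$. It is discarded when $c_i$ returns to zero. Document $i$ is \emph{protected} if $c_i>0$ and $c_i\ge\theta_i$.

Time is divided into rounds. A round starts with no marked documents and with load $\ell=0$. A request for document $i$ is processed as follows.
\begin{enumerate}
\item If $i$ is unmarked, mark it and add $1-c_i/L$ to $\ell$.
\item If $i$ is not in the cache, load it. If the cache is full, first evict an unmarked document, choosing an unprotected one whenever possible.
\item If $\ell\ge b$, end the round. Replace $c_j$ by $\min(c_j+1,L)$ for each marked $j$. Then, as long as $\sum_jc_j>xL$, subtract one from all positive counters. Finally, erase all marks.
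\end{enumerate}
During a round, $\sum_jc_j\le xL$ and $\ell<b+1$. The set $M$ of marked documents therefore satisfies $|M|=\ell+\sum_{j\in M}c_j/L<x+b+1$, that is,
\begin{equation}\label{eq:marked}
|M|\le x+b .
\end{equation}
In particular, step 2 can always be carried out.

\begin{theorem}\label{thm:alg}
Let $0<\eps\le1/4$ and $x\ge3/\eps^4$.
\begin{itemize}
\item[(i)] Fix any request sequence and any finite time interval $I$. Consider any caching schedule, possibly chosen with knowledge of the future, that during $I$ holds a fixed set of at most $x$ documents and at most $\eps^2x$ other documents at a time. If this schedule has $F$ faults in $I$, then the expected number of faults of ${\cal A}(x,\eps)$ in $I$ is at most
\[
(1+6\eps)F+11x/\eps^2 .
\]
\item[(ii)] For every stationary, strongly mixing request process that satisfies (B1) or (B2),
\[
P({\cal A}(x,\eps))\lesssim(1+6\eps)P^*(x)\quad\text{as }x\to\infty .
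\]
If (\ref{eq:doubling}) also holds, then at equal capacity
\[
P({\cal A}(x,\eps))\lesssim(1+6\eps)(1+4\Lambda^2\eps)\,P^*(x+2b).
\]
\end{itemize}
\end{theorem}

\noindent{\bf Remarks:} (i) The policy stores $O(x/\eps^2)$ counters. Keep the positive counters in one list, and the cached documents in three lists: marked, unmarked protected, and unmarked unprotected. Each decrement of a counter can be charged to an earlier increment, and each increment to a request. Hence the amortized number of list and dictionary operations per request is bounded by an absolute constant.
(ii) The proof of part (ii) also applies when $\eps=\eps(x)\to0$, provided that $\eps^4x\ge3$ and $\omega(x)=o(\eps^2x)$. Thus the single choice $\eps=1/\log x$ gives the factor $1+o(1)$ for all processes in part (ii) that mix at a polynomial rate.
(iii) The policy combines marking \cite{FKLMSY91} with counters in the style of Misra and Gries \cite{MG82}. The counter update is a discrete form of gradient-based caching \cite{PDVI19}, and persistent random thresholds are used to round such policies in \cite{CN24}. The point of the rounds is that each document is counted once per round and that the round length adjusts itself to the process. This makes the error a fraction of the number of \emph{faults}, however small the fault probability is.

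\medskip
\proof (i) For a fixed request sequence, the rounds, marks and counters are deterministic. In each round, the documents are protected independently with probabilities $c_i/L$. Let $J$ be the number of complete rounds contained in $I$, so that $I$ meets at most $J+2$ rounds. For a given round, let $M$ and $\ell$ denote its final marked set and load.

We first bound the faults in terms of $J$. A marked document is never evicted, so each document causes at most one fault per round. The expected number of faults on unprotected documents in a round is therefore at most $\sum_{i\in M}(1-c_i/L)=\ell<b+1$.

Let $V$ be the number of protected documents that are not in the cache. A document can become protected only at the end of a round in which it is marked, and it is then in the cache. Hence $V$ increases only when a protected document is evicted, while each fault on a protected document decreases $V$ by one. The number of faults on protected documents in $I$ is thus at most the value of $V$ at the start of $I$, plus the number of evictions of protected documents in $I$. The first of these terms has mean at most $x$.

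Let $Z$ be the number of documents that belong to $M$ or are protected in the given round. A protected document can be evicted in this round only if $Z\ge x+2b+1$. On the other hand,
\[
\E Z=|M|+\sum_{i\notin M}\frac{c_i}{L}=\ell+\sum_i\frac{c_i}{L}<x+b+1,\qquad{\rm Var}\,Z\le x .
\]
By Chebyshev's inequality, this happens with probability at most $x/b^2$. By (\ref{eq:marked}), a round has at most $x+b\le2x$ evictions. So the expected number of evictions of protected documents per round is at most $2/\eps^2$. Since $1+2/\eps^2\le\eps^2x\le\eps b$, we conclude that
\begin{equation}\label{eq:faults}
\E[\text{faults in }I]\le x+(J+2)(1+\eps)b .
\end{equation}

Next we bound $J$. Let $S$ be the fixed set of the competing schedule, put $s_i=1[i\in S]$, and define
\[
\Phi\eqdef\sum_i\Big(\frac{c_i(c_i+1)}{2L}-s_ic_i\Big).
\]
At the start of every round, $|\Phi|\le\sum_ic_i\le xL$. Raising $c_i$ by one changes $\Phi$ by
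\[
\frac{c_i+1}{L}-s_i=(1-s_i)-\Big(1-\frac{c_i}{L}\Big)+\frac1L .
\]
If $c_i=L$, the counter does not change, and the right-hand side is nonnegative. Subtracting one from all positive counters changes $\Phi$ by at most $|S|-\sum_ic_i/L$. This is negative, because the subtraction occurs only when $\sum_ic_i>xL$. A complete round therefore changes $\Phi$ by at most
\[
|M\setminus S|-\ell+|M|/L\le|M\setminus S|-b+\eps^2x .
\]
The competing schedule has at least $|M\setminus S|-\eps^2x$ faults in this round. Summing over the $J$ rounds and using $\eps^2x\le\eps b$ gives
\[
(1-2\eps)\,bJ\le F+2xL .
\]
Substitute this into (\ref{eq:faults}) and use $(1+\eps)/(1-2\eps)\le1+6\eps\le5/2$. The expected number of faults is at most $(1+6\eps)F+5xL+7x/2$, and $5xL+7x/2\le11x/\eps^2$.

(ii) Fix $0<\delta\le1/4$, and let $\pi$ be the split policy of Theorem~\ref{thm:main}(ii) with parameter $\delta$. For large $x$ we have $C_\delta\omega(x)\le\eps^2x$, so $\pi$ is an admissible schedule in part (i). Take $I=(0,T]$, average over the requests, divide by $T$ and let $T\to\infty$. This gives
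\[
P({\cal A}(x,\eps))\le(1+6\eps)P(\pi)\le(1+6\eps)(1+3\delta)P^*(x).
\]
Since $\delta$ is arbitrary, the first claim follows. The second follows from (\ref{eq:cont}) with $x'=x+2b$. \qed

\section{Further consequences and concluding remarks}
\label{sec:concl}

We first identify the property of the request process that is responsible for the conclusion of \cite{JR09}. The static frequency rule needs about $x/Q(x)$ requests to accumulate $x$ faults. Define
\[
\chi\eqdef\lim_{\delta\downarrow0}\,\limsup_{x\to\infty}\,
\Pr\Big[R_{-k}=R_0\text{ for some }1\le k\le\delta x/Q(x)\ \Big|\ R_0>x\Big].
\]
The outer limit exists by monotonicity. The condition $\chi=0$ says that rare documents are seldom repeated within a small fraction of this time. It resembles the anti-clustering conditions of extreme value theory \cite{LLR83}.

\begin{theorem}\label{thm:static}
Let the request process be stationary and strongly mixing, and let $Q$ be regularly varying. If $\chi=0$, then $P^*(x)\sim Q(x)$. Conversely, if (B1) or (B2) holds and $P^*(x)\sim Q(x)$, then $\chi=0$.
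\end{theorem}

\proof With $s=\lfloor\delta x/Q(x)\rfloor$, the conditional probability in the definition of $\chi$ equals $\sum_{i>x}(q_i-w_i(s))/Q(x)$.

Suppose that $\chi=0$. Fix $0<\eta<1$, and put $y=\lceil\eta x\rceil$ and $t=\lfloor\delta y/Q(y)\rfloor$. By regular variation, $Q(y)=O(Q(x+y))$. We can therefore fix $\delta>0$ so small that $\sum_{i>y}(q_i-w_i(t))\le\eta Q(x+y)$ for all large $x$. For any $S$ with $|S|\le x$, (\ref{eq:hw}) gives
\[
\sum_{i\notin S}h_i(t)\ge t\sum_{i>y,\ i\notin S}w_i(t)\ge(1-\eta)\,t\,Q(x+y).
\]
Thus $G_t(x)\ge(1-\eta)tQ(x+y)$, which is at least a positive constant times $x$. By (\ref{eq:lower}), $P^*(x)\gtrsim(1-\eta)Q(x+y)$. Letting $\eta\to0$ gives $P^*(x)\gtrsim Q(x)$, and $P^*(x)\le Q(x)$ always holds.

Now suppose that $\chi>0$ and that (B1) or (B2) holds. Let $C$ be the constant of Lemma~\ref{lem:buffer} for $\eps=\chi/8$, and put $x'=x+\lfloor C(1+2\delta x)\rfloor$. By regular variation, we can fix $\delta>0$ so small that $Q(x')\ge(1-\chi/16)Q(x)$ for all large $x$. For infinitely many $x$ we have $\sum_{i>x}w_i(s)\le(1-\chi/2)Q(x)$. For these $x$, take $t=2s$ and $S=\{1,\dots,x\}$. By (\ref{eq:hw}),
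\[
G=\sum_{i>x}h_i(t)\le sQ(x)+s\sum_{i>x}w_i(s)\le(1-\chi/4)\,tQ(x)\le2\delta x .
\]
Since $tQ(x)\to\infty$, Lemma~\ref{lem:buffer} gives $P^*(x')\le(1-\chi/8+o(1))Q(x)$ along this sequence. Hence $\liminf P^*(x)/Q(x)<1$. \qed

When $\chi>0$, the marginal popularities no longer give the optimal performance. Under Heaps' law and (B1), the working set function $W$ takes their place.

\begin{theorem}\label{thm:lru}
Let the request process be stationary and strongly mixing, and let it satisfy (B1) and Heaps' law with exponent $\beta\in(0,1)$. Put
\[
T_x\eqdef\min\{t:W(t)\ge x\},\qquad\kappa(\beta)\eqdef(1-\beta)\,\Gamma(1-\beta)^{1/\beta}.
\]
Then the optimal fault probability and that of LRU with $x$ slots satisfy, as $x\to\infty$,
\[
P^*(x)\sim\frac{\beta x}{\kappa(\beta)\,T_x},\qquad P_{\rm LRU}(x)\sim\frac{\beta x}{T_x}.
\]
In particular, $P_{\rm LRU}(x)/P^*(x)\to\kappa(\beta)<e^\gamma$, where $\gamma$ is Euler's constant.
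\end{theorem}

\noindent{\bf Remark:} The constant $\kappa(\beta)$ was found in \cite{J99} for independent requests with $q_i\sim c/i^{1/\beta}$, and it carries over to the semi-Markov model by \cite{JR04,JR09}. In those settings $P^*(x)\sim Q(x)$. In Theorem~\ref{thm:lru}, both fault probabilities may be far below $Q(x)$, yet their ratio is unchanged.

\medskip
\proof We use standard facts on regular variation \cite{BGT87}. The function $T_x$ is regularly varying with index $1/\beta$, and $W(\lfloor sT_x\rfloor)\sim s^\beta x$ for each $s>0$.

Let $\mu_t$ be the probability measure on $[0,1]$ that puts mass $h_i(t)/W(t)$ at the point $h_i(t)$, for each $i$. By (\ref{eq:moments}), for $m=0,1,\dots$,
\[
\int(1-h)^m\mu_t(dh)\to(m+1)^\beta-m^\beta=\int_0^\infty e^{-mz}(1-e^{-z})\,\nu(dz),
\]
where $\nu(dz)\eqdef\beta z^{-\beta-1}dz/\Gamma(1-\beta)$. Moments determine measures on $[0,1]$. Hence $\mu_t$ converges weakly to the image of $(1-e^{-z})\nu(dz)$ under $z\mapsto1-e^{-z}$, a measure without atoms.

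Fix $s>0$, and put $t=\lfloor sT_x\rfloor$ and $y=s\,\Gamma(1-\beta)^{-1/\beta}$. The number of documents with $h_i(t)>1-e^{-y}$ is
\[
W(t)\int_{h>1-e^{-y}}\frac{\mu_t(dh)}{h}\sim s^\beta x\,\nu\big((y,\infty)\big)=x .
\]
Changing the size of the static set by $o(x)$ changes $G_t$ by $o(x)$. Therefore
\[
G_t(x)=W(t)\,\mu_t\big([0,1-e^{-y}]\big)+o(x)\sim s\,\psi(s)\,x,\qquad
\psi(s)\eqdef s^{\beta-1}\int_0^y(1-e^{-z})\,\nu(dz).
\]
Now (\ref{eq:lower}) gives $\liminf T_xP^*(x)/x\ge\psi(s)$. Lemma~\ref{lem:buffer} gives a policy with fault probability $\lesssim(1+\eps)\psi(s)x/T_x$ that uses at most $(1+2Cs\psi(s))x$ slots for large $x$. Since $x/T_x$ is regularly varying with index $1-1/\beta$, it follows that
\[
\limsup_{x\to\infty}T_xP^*(x)/x\le(1+\eps)\,\psi(s)\,\big(1+2Cs\psi(s)\big)^{1/\beta-1}.
\]
Because $1-e^{-z}\sim z$ at zero, $\psi(s)\to\beta/\kappa(\beta)$ as $s\to0$. Letting $s\to0$ and then $\eps\to0$ proves the formula for $P^*(x)$.

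For LRU, fix $0<\eta<1/4$ with $K\eta^\beta<1$. Put $d=\lfloor\eta T_x\rfloor$ and $r_\pm=\lfloor(1\pm2\eta)T_x\rfloor$. Consider a block $(k,k+d]$ with $k\ge r_+$. Let $F$ be the number of LRU faults in the block. Let $Z_\pm$ be the number of requests in the block whose document does not appear among the preceding $r_\pm$ requests. The increments of $W$ are nonincreasing, so the monotone density theorem gives $W(r+1)-W(r)\sim\beta W(r)/r$. Hence
\[
\E Z_\pm=d\,\big(W(r_\pm+1)-W(r_\pm)\big)\sim\eta\,\beta\,(1\pm2\eta)^{\beta-1}x .
\]
By the definition of LRU,
\[
F\le Z_-\ \text{ if }\ |\R(k-r_-,k+d]|\le x,\qquad
F\ge Z_+\ \text{ if }\ |\R(k+d-r_+,k]|\ge x .
\]
These two windows have lengths asymptotic to $(1-\eta)T_x$ and $(1+\eta)T_x$. By Lemma~\ref{lem:heaps}, both conditions hold with probability tending to one, uniformly in $k$.

To control the exceptional events, apply the decomposition (\ref{eq:pieces}) of Section~\ref{sec:proofs} to the block, with $A$ the set of all documents. It splits the block into $N+1$ pieces with at most $u=\lceil K(1+W(d))\rceil$ distinct documents each, where $\Pr[N\ge j]\le2^{-j}$. For large $x$ we have $u\le x$, so $F\le u(N+1)$. Also $Z_+\le|\R(k,k+d]|\le u(N+1)$, since $d\le r_+$. Thus $\E F^2$ and $\E Z_+^2$ are $O(x^2)$, and the Cauchy--Schwarz inequality gives, uniformly in $k$,
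\[
\E Z_+-o(x)\le\E F\le\E Z_-+o(x).
\]
Dividing by $d$ and letting $\eta\to0$ proves the formula for LRU.

Finally, the power series of $\log\Gamma(1-\beta)$ and $\log(1-\beta)$ give
\[
\log\kappa(\beta)=\gamma+\sum_{j\ge1}\Big(\frac{\zeta(j+1)}{j+1}-\frac1j\Big)\beta^j<\gamma,
\]
because $\zeta(j+1)<1+1/j$. \qed

We next show that both hypotheses of Theorem~\ref{thm:main}(ii) are needed. Call a family of policies \emph{nearly static} if it holds a fixed set of at most $x$ documents and manages $o(x)$ further slots in any way.

\smallskip\noindent\emph{Strong mixing cannot be replaced by mixing in the sense of ergodic theory.} Let $\{I_n\}$ be i.i.d.\ with $\Pr[I_n=i]=p_i=c/i^2$. For each $i$, let $\{V^{(i)}_n\}$ be a stationary Markov chain on $\{0,1\}$ that changes state with probability $2^{-i}$ at each step, with all these processes independent. Let $R_n$ be the pair $(I_n,V_n^{(I_n)})$, so that each document has two versions, only one of which is current. This process is a factor of a product of mixing processes, and hence is mixing. It satisfies (B1) and (B2) by the computation in example (a), with $H=2$.

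Put $m=\lfloor\sqrt x\rfloor$. Store both versions for $i\le m$, and the most recently requested version for $m<i\le x-m$. This shows that
\[
P^*(x)\le\sum_{i>x-m}p_i+\sum_{i>m}2^{-i}\sim c/x .
\]
By symmetry, each version of $i$ appears in a window of length $t$ with probability at least $(1-(1-p_i)^t)/2$. With $t=\lfloor\delta x^2\rfloor$, the expected number of faults of a nearly static policy per window is therefore at least
\[
\sum_{i>\lceil x/2\rceil}\big(1-(1-p_i)^t\big)-o(x)\ge(1-O(\delta))\,\frac{2ct}{x}-o(x).
\]
Letting $\delta\to0$ shows that its fault probability is $\gtrsim2P^*(x)$.

\smallskip\noindent\emph{Strong mixing alone is not enough.} For each $j\ge1$, let level $j$ consist of $j$ disjoint groups of $j!$ documents. A word is formed by choosing level $j$ with probability proportional to $1/(j\,(j!)^2)$, choosing one of its groups uniformly, and running through that group $j$ times. The stationary concatenation of i.i.d.\ such words is strongly mixing, as in example (a). The fraction $f_j$ of time spent at level $j$ is proportional to $1/j!$.

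Take $x=2\cdot j!$. The levels below $j$ contain $j!-1$ documents in total. Storing all of them and the current group of level $j$ gives $P^*(x)\le f_j/j+\sum_{l>j}f_l=O(f_j/j)$. A nearly static policy has, on average, at least $j!-x/j-o(x)$ faults in each pass through a group of level $j$. Its fault probability is thus $\gtrsim f_j$, and its ratio to $P^*(x)$ is unbounded.

\smallskip
In summary, within the class studied here, temporal locality can change the optimal fault probability greatly, but a vanishing fraction of the cache suffices to exploit it. The two examples show how a large dynamic part can become useful: through persistent changes in the popularities of many individual documents, or through rare episodes with very large working sets. We have not treated unequal document sizes or retrieval costs.

\section{Proofs of the lemmas}
\label{sec:proofs}

We use Davydov's covariance inequality in the following form \cite[Corollary A.2]{HH80}. If the real random variable $U$ is ${\cal F}_k$-measurable and $V$ is $\sigma(R_l,\,l>k+n)$-measurable, then
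\begin{equation}\label{eq:dav}
|{\rm Cov}(U,V)|\le8\,\alpha(n)^{1/4}(\E U^4)^{1/4}(\E V^2)^{1/2}.
\end{equation}

We also need a consequence of (B1). Fix a window $(k,k+t]$ and a set $A$ of documents, and put $u=\lceil K(1+\sum_{i\in A}h_i(t))\rceil$. Let $\tau_0=k$, and let $\tau_{j+1}$ be the first $l>\tau_j$ with $|\R(\tau_j,l]\cap A|=u$. Let $N$ be the largest $j$ with $\tau_j\le k+t$. These times split the window into $N+1$ pieces, the last possibly empty, each containing at most $u$ distinct documents of $A$. The event $\{N\ge j+1\}$ requires $\tau_j\le k+t$ and $|\R(\tau_j,\tau_j+t]\cap A|\ge u$. Applying (B1) on each event $\{\tau_j=l\}\in{\cal F}_l$ gives $\Pr[N\ge j+1]\le\Pr[N\ge j]/2$. Hence
\begin{equation}\label{eq:pieces}
|\R(k,k+t]\cap A|\le u(N+1),\qquad\Pr[N\ge j]\le2^{-j}.
\end{equation}

\medskip\noindent{\bf Proof of Lemma~\ref{lem:cov}:}
Let $Y'$ be the indicator vector of $\R(k+n,k+t]$, which is zero if $n\ge t$, and let $h'=\E Y'$. Then $\|Y-Y'\|_1\le|\R(k,k+n]|$ and $\|h-h'\|_1\le W(n)$. This accounts for the first term of the bound, and it remains to estimate $\E\langle X,Y'-h'\rangle$. Since $\|Y'-h'\|_1\le2t$, dominated convergence allows us to restrict all vectors to finitely many coordinates.

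Let $\xi$ be a vector of independent uniform signs, and let $\E_\xi$ denote averaging over $\xi$ alone. For a fixed vector $v$,
\[
\E_\xi\langle\xi,v\rangle^2=\|v\|_2^2,\qquad\E_\xi\langle\xi,v\rangle^4\le3\|v\|_2^4 .
\]
Moreover, $\E\langle X,Y'-h'\rangle=\E_\xi\,{\rm Cov}(\langle\xi,X\rangle,\langle\xi,Y'\rangle)$. Apply (\ref{eq:dav}) for each $\xi$, and then H\"older's inequality to $\E_\xi$. This gives
\[
|\E\langle X,Y'-h'\rangle|\le8\,\alpha(n)^{1/4}\big(3\,\E\|X\|_2^4\big)^{1/4}\big(\E\|Y'\|_2^2\big)^{1/2}.
\]
Since $\E\|Y'\|_2^2\le W(t)$ and $8\cdot3^{1/4}<11$, the lemma follows. \qed

\noindent{\bf Proof of Lemma~\ref{lem:heaps}:}
Fix $m$, and write $W=W(t)$ and $h_i=h_i(t)$. For $1\le l\le m$, let $Y_l$ and $Z_l$ be the indicator vectors of $\R((l-1)t,lt]$ and $\R(0,(l-1)t]$, and put $v_{l,i}=(1-h_i)^{m-l}$. Let $U$ denote the left-hand side of (\ref{eq:moments}). Telescoping the difference $(1-h_i)^m-\prod_l(1-Y_{l,i})$ and summing over $i$ gives
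\begin{equation}\label{eq:tele}
|\R(0,mt]|-U=\sum_{l=1}^m\Delta_l,\qquad
\Delta_l\eqdef\sum_iv_{l,i}(1-Z_{l,i})(Y_{l,i}-h_i).
\end{equation}
We have $|\Delta_l|\le\|Y_l\|_1+W$. By (\ref{eq:pieces}) with $A$ the set of all documents, for each $p\ge1$ there is $C_p$, independent of $t$ and $m$, such that
\begin{equation}\label{eq:Lp}
\E\|Y_l\|_1^p\le C_pW^p,\qquad\E|\Delta_l|^p\le C_pW^p .
\end{equation}

Let $\Xi$ be either the constant $W$ or one of the variables $\Delta_j$ with $j<l$. We claim that
\begin{equation}\label{eq:orth}
\E[\Xi\Delta_l]=o(W^2)\quad\text{as }t\to\infty .
\end{equation}
Write $\Xi\Delta_l=\Xi\langle v_l,Y_l-h\rangle-\langle X,Y_l-h\rangle$, where $X_i=\Xi\,v_{l,i}Z_{l,i}$. Both $\Xi$ and $X$ are ${\cal F}_{(l-1)t}$-measurable. In the first term, omit the first $n$ requests of the window from both $Y_l$ and its mean. This changes the expectation by at most $2n\E|\Xi|=O(nW)$. By (\ref{eq:dav}) and (\ref{eq:Lp}), the remaining covariance is $O(\alpha(n)^{1/4}W^2)$. For the second term, $\|X\|_\infty\le|\Xi|$ and $\E\|X\|_2^4\le\E[\Xi^4\|Z_l\|_1^2]=O(W^6)$. Lemma~\ref{lem:cov} bounds its expectation by $O(nW+\alpha(n)^{1/4}W^2)$. The implied constants do not depend on $n$ or $t$. Letting $t\to\infty$ and then $n\to\infty$ proves (\ref{eq:orth}).

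With $\Xi=W$ we get $\E\Delta_l=o(W)$. Then (\ref{eq:tele}) gives $U=W(mt)+o(W)\sim m^\beta W$, which is (\ref{eq:moments}).

For the second claim, note that
\[
\sum_{l=1}^m\E|\Delta_l|\le2\sum_i\sum_{l=1}^mh_i(1-h_i)^{m-l}=2U .
\]
Put $\lambda=m^{\beta/2}$ and $p=2+2/\beta$, so that $\lambda^{p-2}=m$. The inequality $\Delta_l^2\le\lambda W|\Delta_l|+|\Delta_l|^p/(\lambda W)^{p-2}$ and (\ref{eq:Lp}) give
\[
\sum_{l=1}^m\E\Delta_l^2\le2m^{\beta/2}WU+C_pW^2 .
\]
By (\ref{eq:orth}), the cross terms $\E[\Delta_j\Delta_l]$ are $o(W^2)$. Therefore
\[
\limsup_{t\to\infty}\frac{{\rm Var}\,|\R(0,mt]|}{W(mt)^2}\le2m^{-\beta/2}+C_pm^{-2\beta}.
\]
Rounding a window length down to a multiple of $m$ changes the number of distinct documents by less than $m$. The same bound thus holds along all window lengths. Letting $m\to\infty$ gives ${\rm Var}\,|\R(0,t]|=o(W(t)^2)$, and Chebyshev's inequality completes the proof. \qed

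\noindent{\bf Proof of Lemma~\ref{lem:buffer}:}
Assume first (B1). Use the decomposition (\ref{eq:pieces}) with $A$ the complement of $S$, so that $u\le2K(1+G)$. Choose an integer $m\ge1$ with $2K(m+2)2^{-m}\le\eps$. Pin $S$, and use an LRU buffer with $mu$ slots.

During any stretch of time in which the buffer sees at most $mu$ distinct documents, each of them causes at most one fault, whatever the initial content of the buffer. Hence the number of faults in $(k,k+t]$ is at most $|\R(k,k+t]\cap A|$ if $N<m$, and it is always at most $u(N+1)$. Its expectation is therefore at most
\[
G+u\,\E\big[(N+1)1[N\ge m]\big]\le G+u(m+2)2^{-m}\le G+\eps(1+G).
\]
Summing over consecutive windows proves the lemma with $C=2Km$.

Now assume (B2), and put $c=2(1+2\rho)$. Choose $0<\eta\le1/(2H)$ and an integer $n\ge1$ such that
\[
c\Big(Hc\eta+\sum_{k>n}\rho_k\Big)\le\eps .
\]
Pin $S$ and all other documents with $h_i(t)>\eta$, of which there are at most $G/\eta$. Use an LRU buffer with $n$ slots.

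Let $i$ be a document that is not pinned. Then $Hh_i(t)\le1/2$, so (\ref{eq:second}) implies $tq_i\le c\,h_i(t)\le c\eta$. After time $n$, a request for $i$ can cause a fault only if $i$ is absent from the preceding $n$ requests. The probability that a given request is of this kind is
\begin{align*}
w_i(n)&\le w_i(t)+\sum_{n<k\le t}\Pr[R_0=R_{-k}=i]\\
&\le\frac{h_i(t)}{t}+q_i\Big(Htq_i+\sum_{k>n}\rho_k\Big)\le(1+\eps)\frac{h_i(t)}{t},
\end{align*}
where we used (\ref{eq:hw}) and (B2). Summing over the documents that are not pinned gives $tP(\pi)\le(1+\eps)G$. This proves the lemma with $C=n+1/\eta$. \qed

\end{document}
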